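# Exact Learning Rates for SVM Classifiers Using Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Support Vector Machines (SVM) with a Sobolev kernel, under a margin assumption and a Besov assumption on the Bayes rule. We obtain two results. (1) We improve the learning rate of Loustau (2008) for the same algorithm and for all values of the parameters. Matching lower bounds identify the best exponent that holds for all Sobolev smooth kernels. Fast rates turn out to be possible. (2) We determine the minimax exponent of the model. It is larger, and an aggregate of SVM with dyadic kernels attains it without knowing the margin or the regularity.

**Keywords:** classification, support vector machines, learning rates, lower bounds, aggregation

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with law $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X=[0,1)^d$. Write $\eta(x)=\mathbb P(Y=1|X=x)$, and let $f^*=\operatorname{sign}(2\eta-1)$ be the Bayes rule, with $\operatorname{sign}(0)=1$. The excess risk of a real function $f$ is
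$$R(f,f^*)=\mathbb P(\operatorname{sign}f(X)\ne Y)-\mathbb P(f^*(X)\neq Y).$$
We denote by $R_l(f,f^*)$ its analogue for the hinge loss $l(y,v)=(1-yv)_+$, and by $f^C$ the function $f$ clipped to $[-1,1]$. Then $R(f,f^*)\le R_l(f^C,f^*)$ (Zhang, 2004). For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$ and a parameter $\alpha>0$, the SVM is
$$\hat f=\arg\min_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n l(Y_i,f(X_i))+\alpha\|f\|_K^2. \tag{1}$$

Rates of convergence require restrictions on $P$. We use the margin assumption of Mammen and Tsybakov (1999): for some $q\in[0,\infty]$ and $c_0\ge1$,
$$P_X(|2\eta-1|<t)\le (c_0t)^q\qquad\text{for all }t>0. \tag{2}$$
For $q=\infty$ this means $|2\eta-1|\ge1/c_0$ almost surely. We put $\theta=q/(q+1)\in[0,1]$.

Loustau (2008) takes for $\mathcal H_K$ the Sobolev space of order $r/2>d/2$, and supposes that $f^*$ has Besov regularity $s$. His Theorem 7 gives the rate $n^{-\gamma_L}$, where
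$$\frac1{\gamma_L}=\frac ds+(2-\theta)\Big(1-\frac dr\Big). \tag{3}$$
His Theorem 12 reaches this rate adaptively. For discontinuous Bayes rules it is always slower than $n^{-1/2}$.

The standard analysis of (1) combines an entropy condition with a variance bound (Steinwart et al., 2007; Blanchard et al., 2008; Steinwart and Christmann, 2008). Loustau (2009) and Schölpple et al. (2026) treat Banach space penalties. Gaussian kernels are studied under geometric noise conditions by Steinwart and Scovel (2007), Hamm and Steinwart (2021) and Blaschzyk and Steinwart (2022). Lai et al. (2024) study Sobolev kernel classifiers when the regularity is placed on $\eta$. To our knowledge, the true rate of (1) in Loustau's model has remained unknown.

We show that both the approximation error and the estimation error are smaller than in the earlier analysis. The SVM learns with rate $n^{-\gamma}$, up to a logarithmic factor for one value of $r$, where
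$$\boxed{\ \frac1\gamma=\frac d{2s}+\max\Big\{\frac{q+2}{q+1}-\frac dr,\ \frac dr\Big\}.\ } \tag{4}$$
We also prove that this exponent cannot be increased.

Section 2 contains the upper and lower bounds for (1). Section 3 deals with aggregation and the minimax rate. Section 4 lists what is left open, and the proofs are in Section 5.

## 2. Statistical Performances

We begin with the estimation error. For $0<p<1$, set
$$N=n\alpha^p,\qquad \kappa_0=2-\theta-p,\qquad \kappa=\max(\kappa_0,p).$$
Let $\ell_n=\log^2(en)$ if $\kappa_0=p$, and $\ell_n=1$ otherwise. The approximation error function is
$$a(\alpha)=\inf_{f\in\mathcal H_K}\big(R_l(f,f^*)+\alpha\|f\|_K^2\big).$$

**Theorem 1** *Suppose that (2) holds. Let $K$ be a bounded measurable kernel whose unit ball $B_K$ satisfies*
$$\log\mathcal N(B_K,\varepsilon,\|\cdot\|_\infty)\le a_0\varepsilon^{-2p}\qquad\text{for all }\varepsilon>0, \tag{5}$$
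*where $\mathcal N$ is the covering number on $\mathcal X$. Then for all $n$ and $\alpha>0$,*
$$\mathbb E\big[R_l(\hat f^C,f^*)+\alpha\|\hat f\|_K^2\big]\le 2a(\alpha)+C\big(\alpha+\ell_nN^{-1/\kappa}\big),$$
*where $C$ depends only on $a_0,p,q,c_0$.*

**Remark 2** (COMPARISON WITH STEINWART AND CHRISTMANN, 2008) Their Theorems 7.23 and 8.24 use a weaker, empirical $L^2$ entropy condition. They give the remainder $N^{-1/\kappa_1}$ with $\kappa_1=2-\theta-p(1-\theta)$. We have $\kappa<\kappa_1$ for every $q>0$. The gain comes from chaining with nonnegative increments, each of which is compared with its own share of the excess risk.

### 2.1 Sobolev Smooth Kernels

Let $\mathcal W^2_m$ be the $L^2$ Sobolev space of order $m$ on $\mathbb R^d$. Following Loustau (2008), we call $K$ *Sobolev smooth with exponent $r>d$* if $\mathcal H_K=\mathcal W^2_{r/2}$ with equivalent norms. Matérn kernels are examples, and the Laplacian kernel has $r=d+1$. Such a kernel satisfies (5) with $p=d/r$ (Birman and Solomjak, 1967). From now on $p$ has this value. Then $\kappa_0\ge p$ if and only if
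$$r\ge r_q:=2d\,\frac{q+1}{q+2}.$$

Let $\mathcal Q_{q,s}$ be the set of laws $P$ on $\mathcal X\times\{-1,1\}$ such that:

1. $dP_X/dx\le C_0$ and (2) holds;
2. $f^*=g$ holds $P_X$-almost surely for some $g:\mathbb R^d\to[-1,1]$ of norm at most $L$ in the Besov space $\mathcal B^2_{s,\infty}(\mathbb R^d)$, which has smoothness $s$ in $L^2$.

This is Loustau's model with the domain made explicit. The entropy bound needs a bounded domain, and a function of modulus one is not in $L^2(\mathbb R^d)$. The basic choice of $g$ is $f^*$ extended by zero.

We suppose $0<s\le d/2$, since for larger $s$ the function $g$ is continuous. Theorems 3 and 4 only use $2s<r$.

### 2.2 Approximation Efficiency of Sobolev Smooth Kernels

**Theorem 3** *Let $K$ be Sobolev smooth with exponent $r$. Then $a(\alpha)\le C\alpha^{2s/r}$ for all $P\in\mathcal Q_{q,s}$ and $\alpha\le1$.*

The exponent in Loustau (2008, Theorem 4) is $s/(r-s)$, which is smaller than $2s/r$.

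### 2.3 Learning Rates

**Theorem 4** *Let $K$ be Sobolev smooth with exponent $r$. For all $n$ and $\alpha\le1$,*
$$\sup_{P\in\mathcal Q_{q,s}}\mathbb ER(\hat f,f^*)\le C\big(\alpha^{2s/r}+\ell_nN^{-1/\kappa}\big).$$
*With $\gamma$ as in (4) and $\alpha\asymp n^{-r\gamma/(2s)}$, the right side is at most $C\ell_nn^{-\gamma}$. The constant depends on $K$ only through the constants of the norm equivalence.*

**Remark 5** (COMPARISON WITH LOUSTAU, 2008) We have
$$\frac1{\gamma_L}-\frac1\gamma=\Big(\frac d{2s}-\frac dr\Big)+(\kappa_1-\kappa)>0 .$$
The first term is due to Theorem 3 and the second to Theorem 1. So for $q>0$ the rate is also better than the one given by the standard oracle inequality combined with Theorem 3.

The next result shows that Theorem 4 is sharp, for each value of $\alpha$ separately.

**Theorem 6** *Let $K$ be Sobolev smooth with exponent $r$. Suppose that $c_0,C_0,L$ exceed a constant depending on $d,r,s$, and let $0<\delta\le1/2$. There are $c,\alpha_0>0$ such that the following holds whenever $n^{-r/d}\le\alpha\le\alpha_0$.*

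*(a) The SVM with kernel $K$ satisfies*
$$\sup_{P\in\mathcal Q_{q,s}}\mathbb ER(\hat f,f^*)\ge c\big(\alpha^{2s/r}+N^{-1/\kappa_0}\big).$$

*(b) The same bound holds with $\kappa$ in place of $\kappa_0$ for some Sobolev smooth kernel $K'$, depending on $n$ and $\alpha$, such that $(1-\delta)\|\cdot\|_{K'}\le\|\cdot\|_K\le(1+\delta)\|\cdot\|_{K'}$.*

If $r>r_q$, in particular if $r>2d$, Theorems 4 and 6(a) agree up to constants for every kernel. For large $n$, the range of $\alpha$ contains the whole grid used by Loustau (2008).

**Corollary 7** *Let $c_0,C_0,L$ be as in Theorem 6, and let $n^{-r/d}\le\alpha_n\to0$. There is a Sobolev smooth kernel with exponent $r$, independent of $n$, whose SVM does not learn uniformly over $\mathcal Q_{q,s}$ with rate $n^{-\gamma'}$ for any $\gamma'>\gamma$. If $r\ge r_q$, every such kernel has this property.*

**Remark 8** (FAST RATES) Let $d=1$ and $q=\infty$, and let $f^*$ have finitely many jumps, so that $s=1/2$. This is the example in Loustau (2008, Remark 11), where $\gamma_L=r/(3r-1)<1/2$. Formula (4) gives $\gamma=r/(2r-1)$ for $r\ge2$ and $\gamma=r/(r+1)$ for $1<r\le2$. The rate is therefore fast for every $r$. For the Laplacian kernel the exponent rises from $2/5$ to its exact value $2/3$.

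## 3. Aggregation

The choice of $\alpha$ in Theorem 4 depends on $q$ and $s$. We remove this dependence with the exponential weights of Lecué (2007). Train a finite family $\mathcal G$ of $\{-1,1\}$-valued classifiers on the first $n_1=\lceil n/2\rceil$ observations, and set
$$\tilde f=\sum_{f\in\mathcal G}\omega_ff,\qquad \omega_f\propto\exp\Big(\sum_{i>n_1}Y_if(X_i)\Big),\qquad\sum_f\omega_f=1 .$$

We consider two families. The family $\mathcal G_1$ consists of the signs of the SVM with a given Sobolev smooth kernel and $\alpha=2^{-i}$, $0\le i\le(r/d)\log_2n_1$.

For the second family, let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$, and let $J=\lfloor d^{-1}\log_2n_1\rfloor$. Define
$$K^{(k)}(x,y)=\sum_{j=0}^J2^{(j\vee k)d/2}\,\mathbb 1\{y\in Q_j(x)\},\qquad k=0,\dots,J. \tag{6}$$
The associated norm is a dyadic Sobolev norm, of order $d/2$ at levels $j<k$ and of order $d/4$ at levels $j>k$. The family $\mathcal G_2$ consists of the signs of the SVM with these kernels and $\alpha=n_1^{-1/2}\log^3n_1$. Finally, let
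$$\gamma^*=\min\Big\{\frac{2s}d,\ \frac{2s(q+1)}{dq+4s}\Big\}.$$

**Theorem 9** *For every $q\in[0,\infty]$ and $s\in(0,d/2]$ there is $C$ such that, for $n\geq3$ and $P\in\mathcal Q_{q,s}$,*
$$\mathbb ER(\tilde f,f^*)\le C\ell_nn^{-\gamma}\ \text{ if }\mathcal G=\mathcal G_1,\qquad \mathbb ER(\tilde f,f^*)\le C(\log n)^Cn^{-\gamma^*}\ \text{ if }\mathcal G=\mathcal G_2.$$

**Theorem 10** *If $c_0,C_0,L$ exceed a constant depending on $d,s$, then every classifier $f_n$ built from $n$ observations satisfies $\sup_{P\in\mathcal Q_{q,s}}\mathbb ER(f_n,f^*)\ge cn^{-\gamma^*}$.*

**Remark 11** (MINIMAX RATES) We have
$$\frac1{\gamma^*}=\frac d{2s}+(1-\theta)\Big(2-\frac d{2s}\Big)_+<\frac d{2s}+\kappa_0 .$$
Hence no fixed Sobolev smooth kernel is minimax in the range of Theorem 6.

The margin affects $\gamma^*$ only when $s>d/4$. The other regime is analogous to the rate $(\log n/n)^{1/d}$ of Scott and Nowak (2006) for dyadic trees on box-counting classes. The weights in (6) are inspired by their spatially adaptive penalty. For comparison, the general tree bound of Binev et al. (2014, (5.4)), with approximation order $2s/(d-2s)$, has inverse exponent $d/(2s)+1-\theta$. This is worse than $1/\gamma^*$ when $q<\infty$ and $s<d/2$.

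## 4. Conclusion

Formula (4) gives the best exponent valid for all Sobolev smooth kernels, and the exact exponent of each of them when $r\ge r_q$. Aggregation attains it adaptively. With the kernels (6), aggregation attains the minimax exponent.

Some questions remain open. For $r<r_q$ and a prescribed kernel, we only locate the inverse exponent between $d/(2s)+\kappa_0$ and $d/(2s)+p$. Theorem 6 concerns deterministic parameters $\alpha\ge n^{-r/d}$. We have not optimized the logarithmic factors.

## 5. Proofs

The constants $c,C>0$ may change from line to line and do not depend on $n$ or $\alpha$. Let $P_n$ be the empirical measure, and put
$$b=\frac1{2-\theta}=\frac{q+1}{q+2},\qquad\lambda=|2\eta-1|,\qquad Z=Yf^*(X),\qquad u_f=1-f^*f^C\in[0,2].$$
Then $\mathbb E[Z|X]=\lambda(X)$ and $l(Y,f^C)-l(Y,f^*)=Zu_f$. In particular $R_l(f^C,f^*)=P(\lambda u_f)$. We use the linear functional
$$D(w)=\tfrac12P(Zw)-P_n(Zw).$$

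### 5.1 Proof of Theorem 1

**Lemma 12** *Assume (2). If $0\le w\le1$ and $x>0$, then $D(w)\le3c_0\min\{1,(x/n)^b\}$ with probability at least $1-e^{-x}$.*

**Proof** Since $D(w)\le3/2$, we may suppose $x\le n$. By Bernstein's inequality, with the stated probability and for all $t>0$,
$$(P-P_n)(Zw)\le\sqrt{\frac{2xPw}n}+\frac{2x}{3n}\le\frac t2Pw+\frac x{nt}+\frac{2x}{3n}.$$
Now use $tPw\le P(\lambda w)+tP_X(\lambda<t)$, and take $t=c_0^{-1}(x/n)^{1/(q+2)}$. ∎

The next proof chains with brackets, a device that goes back to Ossiander (1987). For $b=1$ the resulting entropy sum has no square root, like the bound of Daskalakis and Golowich (2022) for realizable online regression.

**Proposition 13** *Under (2) and (5), the variable $\Xi=\sup_{f\in\mathcal H_K}\big(D(u_f)-\frac\alpha2\|f\|_K^2\big)_+$ satisfies $\mathbb E\,\Xi\le C(\alpha+\ell_nN^{-1/\kappa})$.*

**Proof** Let $\|f\|_K\le\Lambda=2^i$, with $i\ge0$. For $j\ge0$, choose $f_j$ in a minimal $2^{-j}$-net of $\Lambda B_K$ with $\|f-f_j\|_\infty\le2^{-j}$. Put $v=1-f^*f$ and $v_j=1-f^*f_j-3\cdot2^{-j}$. Then
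$$v-4\cdot2^{-j}\le v_j\le v-2\cdot2^{-j},$$
so $v_j$ increases uniformly to $v$. Let $u_j$ be $v_j$ clipped to $[0,2]$, and let $u_{-1}=0$. Then
$$u_f=\sum_{j\ge0}(u_j-u_{j-1}),\qquad0\le u_j-u_{j-1}\le6\cdot2^{-j}.$$

For given $i,j$ there are at most $\exp(2a_02^{2p(i+j)})$ possible increments. Apply Lemma 12 to each of them, after rescaling, at level $2a_02^{2p(i+j)}+i+j+2+x$. With probability at least $1-e^{-x}$, for all $i$ and $f$,
$$D(u_f)\le C\Psi(\Lambda)+C(x/n)^b,\qquad\Psi(\Lambda):=\sum_{j\ge0}2^{-j}\min\{1,(2^jy)^{2pb}\},$$
where $y=\Lambda n^{-1/(2p)}$. Summing the series gives
$$\Psi(\Lambda)\le\begin{cases}Cy^{2pb}&\text{if }2pb<1,\\ Cy\log(en)&\text{if }2pb=1,\\ Cy&\text{if }2pb>1.\end{cases}$$
These cases correspond to $\kappa_0>p$, $\kappa_0=p$ and $\kappa_0<p$. In each of them, Young's inequality gives
$$C\Psi(\Lambda)\le\alpha\Lambda^2/8+C'\ell_nN^{-1/\kappa}.$$
Take the smallest admissible $\Lambda$, so that $\Lambda^2\le4\|f\|_K^2+1$, and integrate over $x$. The resulting term $n^{-b}$ is at most $\Psi(1)$, which the last display also controls. ∎

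**Proof (of Theorem 1)** Clipping does not increase the loss. Hence, for any fixed $f_0\in\mathcal H_K$,
$$\mathbb E\big[P_n(Zu_{\hat f})+\alpha\|\hat f\|_K^2\big]\le R_l(f_0,f^*)+\alpha\|f_0\|_K^2. \tag{7}$$
Moreover $\frac12P(Zu_{\hat f})+\frac\alpha2\|\hat f\|_K^2\le P_n(Zu_{\hat f})+\alpha\|\hat f\|_K^2+\Xi$. Take expectations and apply Proposition 13. ∎

### 5.2 Proof of Theorems 3 and 4

Let $g=\sum_{i\ge0}g_i$ be a Littlewood–Paley decomposition, with partial sums $G_j$. We have $\|g_i\|_2\le C2^{-is}$ and $\|G_j\|_\infty\le C$. Therefore
$$\|g-G_j\|_2\le C2^{-js},\qquad\|G_j\|_K\le C2^{j(r/2-s)}.$$

We use Moser's composition estimate (Bahouri et al., 2011, Theorem 2.87). It states that if $\varphi$ is smooth, $\varphi(0)=0$ and $m>0$, then $\|\varphi\circ G\|_{\mathcal W^2_m}\le C\|G\|_{\mathcal W^2_m}$, where $C$ depends on $\varphi,m,d$ and a bound on $\|G\|_\infty$.

Take $\varphi$ odd, with $|\varphi|\le1$ and $\varphi=1$ on $[1/2,\infty)$. Put $f_0=\varphi\circ G_j$. Then $f_0=f^*$ almost surely on $\{|g-G_j|\le1/2\}$, so
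$$R_l(f_0,f^*)\le2P_X(|g-G_j|>1/2)\le C2^{-2js}.$$
Thus $a(\alpha)\le C2^{-2js}(1+\alpha2^{jr})$. Choosing $2^{-jr}\asymp\alpha$ proves Theorem 3.

Theorem 4 follows from Theorems 1 and 3. For the stated $\alpha$, both $\alpha^{2s/r}$ and $N^{-1/\kappa}$ are of order $n^{-\gamma}$. ∎

### 5.3 Proof of Theorem 6 and Corollary 7

We first collect some tools. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with values in $[0,1]$ and equal to $1$ on $[-1,2]^d$. Let $\mathcal X_+=[1/2,1)^d$.

*Optimality.* The subgradient condition for (1) reads
$$P_n(\xi w):=\frac1n\sum_i\xi_iw(X_i)=2\alpha\langle\hat f,w\rangle_K\qquad\text{for all }w\in\mathcal H_K. \tag{8}$$
Here $Y_i\xi_i\in[0,1]$. It equals $1$ if $Y_i\hat f(X_i)<1$, and $0$ if $Y_i\hat f(X_i)>1$.

*Differences.* Fix an even integer $M\ge r/2+1$. Let $\Delta_h$ be the finite difference of order $M-1$ with step $he_1$, where $e_1$ is the first coordinate vector. By Plancherel's formula,
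$$\|\Delta_hf\|_2^2\le Ch^r\|f\|_K^2. \tag{9}$$

*Bumps.* Split a cube of side $1/2$ into $k$ equal cubes $S$, called cells. Let $\phi_S$ be the copy on $S$ of a fixed nonzero $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$. Interpolation between integer orders gives
$$\Big\|\sum_S\sigma_S\phi_S\Big\|_K\le Ck^{1/(2p)}\qquad\text{if all }|\sigma_S|\le1. \tag{10}$$

*Regularity.* Suppose that the two classes are at distance at least $h/4$, where $h\le1$. Suppose also that the $h$-neighbourhood of the negative class has volume at most $Ch^{2s}$. Let $G$ be the indicator of its $h/10$-neighbourhood, mollified with radius $h/10$. Then $\|G\|_{\mathcal W_j^2}\le Ch^{s-j}$ for integers $j\geq0$. So $G$ is bounded in $\mathcal W^2_s\subset\mathcal B^2_{s,\infty}$, and the Besov assumption holds with $g=\chi-2G$. When $f^*=1$ we take $g=\chi$.

**Lemma 14** *Suppose that $Y=1$ almost surely outside a set $B$ with $P_X(B)=\rho$. Then*
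$$\mathbb E\Big[\int_B\lambda u_{\hat f}\,dP_X+\alpha\|\hat f\|_K^2\Big]\le4P_X(f^*=-1)+C\alpha+C(\rho/N)^{1/(2-p)}.$$

**Proof** Let $n'$ be the number of observations in $B$. Let $D'$ be the functional $D$ for these observations and for the law $P(\cdot|X\in B)$. Since $Z=1$ outside $B$,
$$\frac12\int_B\lambda u_f\,dP_X\le P_n(Zu_f)+\frac{n'}nD'(u_f)+\Big|\rho-\frac{n'}n\Big|,$$
where the middle term is absent if $n'=0$. Given $n'\geq1$, apply Proposition 13 with $q=0$ and parameter $n\alpha/n'$. It bounds $\frac{n'}nD'(u_f)-\frac\alpha2\|f\|_K^2$ by a variable with conditional mean at most
$$C\alpha+C\big(n'/(nN)\big)^{1/(2-p)}.$$
Also $\mathbb E|\rho-n'/n|\le\sqrt{\rho/n}\le\alpha+(\rho/N)^{1/(2-p)}$. Conclude by Jensen's inequality and by (7) with $f_0=\chi$. ∎

The next lemma turns errors at isolated points into errors on a set of positive volume. Norm bounds serve the same purpose in Rakhlin and Zhai (2019). Call a cell *deep* for $f$ if $f\le-1$ at one of its points.

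**Lemma 15** *For each $\beta>0$ there is an integer $m$ with the following property. Split $[0,1/2)^d$ into $k$ cells, with $k^{1/d}$ a multiple of $m$. If $\|f\|_K^2\le Hk^{1/p}$ and at least $2\beta k$ cells are deep, then $f<0$ on a subset of $[0,1/2)^d$ of volume at least $c(\beta,H,K)>0$.*

**Proof** Group the cells into $k'=k/m^d$ cubic blocks. In at least $\beta k'$ blocks, the proportion of deep cells is at least $\beta$.

Rescale each block to the unit cube, and let $F$ be the rescaled function. Write $|F|_{r/2}$ for its Sobolev–Slobodeckij seminorm. Squared seminorms are superadditive over disjoint cubes, so
$$\sum_{\text{blocks}}|F|_{r/2}^2\le C(k')^{1-1/p}\|f\|_K^2\le CHm^rk'.$$
Hence at least $\beta k'/2$ of the above blocks satisfy $|F|_{r/2}\le H'$, where $H'$ depends only on $\beta,H,m,K$. It suffices to show that $\{F<0\}$ has volume bounded below in each of them.

By the Bramble–Hilbert lemma (Dupont and Scott, 1980), there is a polynomial $\pi$ of degree less than $r/2$ such that $F-\pi$ has Sobolev norm at most $C|F|_{r/2}$ on the cube. As $r>d$, some Hölder norm of $F-\pi$ is at most $CH'$.

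If $F<0$ throughout one deep cell, we are done. Otherwise $F$ vanishes somewhere in each deep cell. Then $|\pi|\le CH'+C\|\pi\|_\infty/m$ on a set $E$ of volume at least $\beta$. The Remez inequality (Brudnyi and Ganzburg, 1973) states that $\|\pi\|_\infty\le C(\beta,d,r)\sup_E|\pi|$. For $m$ large, depending only on $\beta,d,r$, we get $\|\pi\|_\infty\le CH'$.

So $F$ has bounded Hölder norm. It is therefore negative within a fixed distance of any point where $F\le-1$. ∎

**Proof (of Theorem 6(a))** Put $\varepsilon=N^{-1/\kappa_0}\le1$. We distinguish two cases according to a large constant $A$. The constant $\alpha_0$ is chosen last.

*Case 1: $\alpha^{2s/r}\ge A\varepsilon$.* Let $h=(c_1\alpha)^{1/r}$ with $c_1$ small, and let $k=M\lceil h^{2s/d-1}\rceil$. Then $kh\asymp h^{2s/d}$, and $kh\le1/4$ if $\alpha_0$ is small. Consider the stripes
$$S_i=[ih,(i+\tfrac12)h)\times[0,kh)^{d-1},\qquad0\le i<k.$$
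Give $S_i$ the label $(-1)^i$. Let the density be $1$ on even stripes and $1/(16M)$ on odd stripes. Spread the remaining mass uniformly on $\mathcal X_+$, with label $1$. This law belongs to $\mathcal Q_{q,s}$.

Let $U$ be the union of the $S_i$ with $i$ divisible by $M$. Its volume is $v=(kh)^d/(2M)\asymp h^{2s}$, and $P_X(f^*=-1)=v/32$. Apply Lemma 14 with $B$ the union of all stripes. Since $\rho\le Mv$ and $1/N\le\varepsilon^{1-p}$,
$$\mathbb E\Big[\int_Uu_{\hat f}\,dx+\alpha\|\hat f\|_K^2\Big]\le\frac v8+C\alpha+Cv\Big(\frac\varepsilon v\Big)^{\frac{1-p}{2-p}}\le\frac v4 .$$
The last inequality holds for $A$ large and $\alpha_0$ small, given $c_1$.

It follows that $U\cap\{\hat f<1/2\}$ has expected volume at most $v/2$. By (9), the set $\{|\Delta_h\hat f|\ge1/2\}$ has expected volume at most $Cc_1v$. We fix $c_1$ so that this is at most $v/4$.

Let $x\in U$ lie in neither set. Then $f^*\hat f<0$ at one of the points $x+ihe_1$, $0\le i<M$. Indeed, otherwise all terms of $\Delta_h\hat f(x)$ would have the same sign, giving $|\Delta_h\hat f(x)|\ge\hat f(x)\ge1/2$. The $M$ translates of $U$ are disjoint, so
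$$\mathbb ER(\hat f,f^*)\ge v/(64M)\ge c\alpha^{2s/r}.$$

*Case 2: $\alpha^{2s/r}<A\varepsilon$.* Here $\alpha/\varepsilon\le A\alpha_0^{1-2s/r}$ is as small as we wish. For a small constant $\tau$, put
$$\rho=(\tau\varepsilon)^\theta,\qquad t=\tfrac12(\tau\varepsilon)^{1-\theta}.$$
Spread mass $\rho$ uniformly on $B=[0,1/2)^d$, with $2\eta-1=t$. Spread the rest uniformly on $\mathcal X_+$, with label $1$. Then $f^*=1$, and (2) holds for $c_0\ge2$. For $\alpha_0$ small, Lemma 14 gives
$$\mathbb E\,\alpha\|\hat f\|_K^2\le C\tau^{\theta/(2-p)}\varepsilon. \tag{11}$$

Split $B$ into $k$ cells, where
$$k\le n(\tau\varepsilon)^{2-\theta}=\tau^{2-\theta}(\varepsilon/\alpha)^p\le2^dk.$$
For $\alpha_0$ small, we can take $k^{1/d}$ to be a multiple of any prescribed integer. The mean number of observations in a cell, $\nu=n\rho/k$, satisfies $1\le(2t)^{-2}\le\nu\le2^d(2t)^{-2}$.

Let $T_S=\sum_iY_i\phi_S(X_i)$. Suppose first that the labels in $S$ are replaced by fair signs. Then $T_S$ is symmetric, with variance $\nu\|\phi\|_2^2$ and fourth moment at most $4\nu^2$. By the Paley–Zygmund inequality, $T_S\le-c\sqrt\nu$ with probability at least $c$. The likelihood ratio of this modified sample with respect to the true one has second moment
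$$\Big(1+\frac{\nu t^2}{n(1-t^2)}\Big)^n\le e^{2^d}.$$
By Cauchy–Schwarz, under the true law $\mathbb P(T_S\le-c\sqrt\nu)\ge8\beta$, where $\beta>0$ depends only on $d$. Call a cell *negative* if $T_S\le-c\sqrt\nu$.

With probability at least $4\beta$, there are at least $4\beta k$ negative cells. By (11), this event contains an event $\Omega$ of probability at least $2\beta$ on which also $\alpha\|\hat f\|_K^2\le C\tau^{\theta/(2-p)}\varepsilon$.

We claim that on $\Omega$ at least $2\beta k$ cells are deep for $\hat f$. If not, at least $2\beta k$ negative cells are not deep. Let $w$ be the sum of their bumps. In these cells $\xi_i\le Y_i$. Hence (8) and (10) give
$$c\tau\varepsilon\le c'\frac{k\sqrt\nu}n\le-P_n(\xi w)\le2\alpha\|\hat f\|_K\|w\|_K\le C\varepsilon\,\tau^{\frac\theta{2(2-p)}+\frac{2-\theta}{2p}} .$$
The constants do not depend on $\tau$, and the last exponent is at least $1/(p(2-p))>1$. For small $\tau$ this is a contradiction, which proves the claim.

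With $\tau$ now fixed, $\|\hat f\|_K^2\le Ck^{1/p}$ on $\Omega$. Lemma 15 yields $\mathbb ER(\hat f,f^*)\ge ct\rho\ge c'\varepsilon$. ∎

**Proof (of Theorem 6(b))** By part (a) we may assume $p>\kappa_0$, so that $p>1/2$. Put $\varepsilon=N^{-1/p}$ and $\Lambda=\sqrt{\varepsilon/\alpha}$. Then
$$\alpha\Lambda=n^{-1/(2p)},\qquad\Lambda^{2p}=n\varepsilon^{2p}.$$
Part (a) also covers the case $\varepsilon\le\alpha^{2s/r}$ and the case where $\varepsilon$ exceeds a fixed constant. So we may take $\varepsilon$ and $1/\Lambda$ as small as we wish.

We first find a fixed direction in which the SVM has a component of order $\Lambda$. We then perturb the kernel so that this component causes errors elsewhere. Write $\hat g$ for the SVM with kernel $K$.

*Step 1: the distribution.* Let $t=1/(64M)$ and $\rho=\tau\varepsilon$, with $\tau\le1$ to be chosen. Spread mass $\rho$ uniformly on $B=[0,1/4)^d$, with $2\eta-1=t$. Spread the rest uniformly on $\mathcal X_+$. Split $\mathcal X_+$ into $k\asymp n$ cells, and set there
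$$2\eta-1=\tfrac34+\tfrac14w_\sigma,\qquad w_\sigma=\sum_S\sigma_S\phi_S,\qquad\sigma_S=\pm1.$$
These laws have $f^*=1$ and $\lambda\ge t$. They belong to $\mathcal Q_{q,s}$ when $c_0\ge1/t$. We apply Theorem 1 and Proposition 13 to them with $q=\infty$, for which $\kappa=p$ and $\ell_n=1$.

Call $i$ *good* if $X_i$ is the only observation in some cell $S$ and $\phi_S(X_i)=1$. Choose $k/n$ large and $\phi=1$ on most of the unit cube. Then, for small $\varepsilon$, an index fails to be good with probability at most $1/400$.

Draw $\sigma$ uniformly at random. The coefficients $\xi_i$ of $\hat g$ depend only on the data, and the likelihood factorizes over the cells. For a good $i$, the posterior mean of $w_\sigma(X_i)$ is $1/7$ if $Y_i=1$ and $-1$ if $Y_i=-1$. Therefore
$$\mathbb EP_n(\xi w_\sigma)\ge\tfrac17\mathbb EP_n|\xi|-\tfrac87\cdot\tfrac1{400}.$$
By (8) with $w=\hat g$,
$$P_n|\xi|=P_nl(Y,\hat g)+2\alpha\|\hat g\|_K^2\ge P_n(1-Y)-\Xi .$$
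The right side has mean at least $1/4-C\varepsilon\ge1/5$. Hence $\mathbb EP_n(\xi w_\sigma)\ge1/40$.

Fix a $\sigma$ for which this last bound holds. Since $|P_n(\xi w_\sigma)|\le1$, we have $P_n(\xi w_\sigma)\ge1/80$ with probability at least $1/80$. Let $w_0=w_\sigma/\|w_\sigma\|_K$. By (8) and (10),
$$\mathbb P\big(\langle\hat g,w_0\rangle_K\ge c_1\Lambda\big)\ge1/80, \tag{12}$$
where $c_1>0$ does not depend on $\tau$.

*Step 2: the kernel.* Take $\chi_0\in C_c^\infty$ with values in $[0,1]$, equal to $1$ on $B$ and to $0$ on $\mathcal X_+$. Let
$$H=10/c_1,\qquad\psi(x)=H\chi_0(x)\cos(\pi x_1/h).$$
For $h\le1$ we have $\|\psi\|_K\le C_1Hh^{-r/2}$. Define $h$ by $C_1Hh^{-r/2}=\delta\Lambda$, so that $h$ is small. The operator
$$Tf=f+\Lambda^{-1}\langle f,w_0\rangle_K\,\psi$$
satisfies $\|T-I\|\le\delta$. Let $K'$ be the reproducing kernel for the norm $\|f\|_{K'}=\|T^{-1}f\|_K$. Its SVM is $\hat f=T\tilde g$, where $\tilde g$ minimizes $P_nl(Y,Tf)+\alpha\|f\|_K^2$.

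By Theorem 1 for both kernels, $\|\hat g\|_K+\|\tilde g\|_K\le C_2\Lambda$ except with probability $1/320$. Here $C_2$ does not depend on $\tau$.

Take a minimal $1/4$-net of $2C_2\Lambda B_K$ in the uniform norm. Consider the event $\{X\in B\}$ and, for $F_0$ in the net, the events
$$\{X\in B,\ Y=1,\ F_0(X)\le\tfrac32\},\qquad\{X\in B,\ Y=-1,\ F_0(X)>-\tfrac12\}.$$
Their number is at most $\exp(C\Lambda^{2p})$, while $n\rho=\tau\varepsilon^{1-2p}\Lambda^{2p}$. If $\varepsilon$ is small given $\tau$, Bernstein's inequality shows that $|P_n-P|\le t\rho$ for all of them, except with probability $1/320$.

Let $\Omega$ be the event on which these bounds and the event in (12) all hold. Then $\mathbb P(\Omega)\ge1/160$. We work on $\Omega$.

*Step 3: one of the two solutions is large on $B$.* At a function $f$, the objectives defining $\hat g$ and $\tilde g$ differ by at most $2\rho H\|f\|_K/\Lambda$. Strong convexity gives $\alpha\|\tilde g-\hat g\|_K^2\le2\rho HC_2$. Consequently
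$$\hat f-\hat g=\Lambda^{-1}\langle\hat g,w_0\rangle_K\,\psi+z,\qquad\|z\|_K^2\le C\tau\Lambda^2 .$$
By (9), $\|\Delta_hz\|_2^2\le C\tau$.

Let $P_B$ be the uniform law on $B$, and fix $\tau$ small. On a set of $P_B$-measure at least $1/2$ we then have $|\Delta_hz(x)|\le1$, $|\cos(\pi x_1/h)|\ge1/2$ and $x+(M-1)he_1\in B$. At such a point,
$$|\Delta_h(\hat f-\hat g)(x)|\ge5\cdot2^{M-1}-1>4\cdot2^{M-1}.$$
So $|\hat f-\hat g|>4$ at one of the $M$ points involved, and $P_B(|\hat f-\hat g|>4)\ge1/(2M)$. Thus some $F\in\{\hat f,\hat g\}$ satisfies
$$P_B(|F|>2)\ge1/(4M)=16t. \tag{13}$$

*Step 4: that solution makes errors.* Apply (8) to $F$, with its own kernel and coefficients, and with $w=\chi_0$. For $\Lambda$ large,
$$|P_n(\xi\mathbb 1_B)|\le C\alpha\Lambda=C\varepsilon/\Lambda\le t\rho.$$
On the other hand,
$$\xi_i\le\mathbb 1\{Y_i=1,F(X_i)\le1\}-\mathbb 1\{Y_i=-1,F(X_i)>-1\}.$$
Passing through the nearest element $F_0$ of the net, we obtain
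$$-t\le\frac{1+t}2P_B(F\le2)-\frac{1-t}2P_B(F\ge0)+2t .$$
This implies $P_B(F>2)\le P_B(F<0)+8t$. Together with (13) it gives $P_B(F<0)\ge4t$.

The expected excess risks for $K$ and $K'$ therefore add up to at least $4t^2\rho/160$. One of these two kernels has the required property. ∎

**Proof (of Corollary 7)** For every $\alpha$ we have $\alpha^{2s/r}+N^{-1/\kappa}\ge n^{-\gamma}$. So Theorem 6(a) settles the case $r\ge r_q$.

In general, the above proofs bound from below the smaller quantity $R^-=\int\lambda\mathbb 1\{f^*\hat f<0\}dP_X$. The inner products on $\mathcal W^2_{r/2}$ equivalent to the usual one form an open subset of the Banach space of bounded symmetric bilinear forms. By strong convexity, $\hat f$ depends continuously on the inner product. By Fatou's lemma, $\sup_P\mathbb ER^-$ is lower semicontinuous in it.

Let $O_j$ be the set of inner products such that $\sup_P\mathbb ER^->n^{-\gamma-1/j}$ for some $n\ge j$. This set is open, and it is dense by Theorem 6(b). By Baire's theorem $\bigcap_jO_j$ is not empty, and any of its elements gives the required kernel. ∎

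### 5.4 Proof of Theorem 9

We first study the kernels (6), writing $n$ for $n_1$. We may assume that $n$ is large. The symbol $\lesssim$ hides constants and powers of $\log n$.

Let $E_j$ be the operator that averages over dyadic cubes of level $j$, with $E_{-1}=0$. Fix $K=K^{(k)}$. Its integral operator acts on the range of $E_j-E_{j-1}$ as multiplication by $\sigma_j=\sum_{i=j}^J2^{(i\vee k)d/2-id}$. So $\mathcal H_K$ is the range of $E_J$, and $\|f\|_K^2=\langle f,\mathcal Af\rangle_{L^2}$ with
$$\mathcal A=\sigma_0^{-1}I+\sum_{j=0}^{J-1}(\sigma_{j+1}^{-1}-\sigma_j^{-1})(I-E_j). \tag{14}$$
All these coefficients are positive.

Let $\Pi$ be the projection in $\mathcal H_K$ onto $\{|f|\le1\}$. The next lemma is a discrete form of the classical comparison principle for obstacle problems (Kinderlehrer and Stampacchia, 1980).

**Lemma 16** *For $F_1,F_2\in\mathcal H_K$, we have $\|\Pi F_1-\Pi F_2\|_\infty\le2\|F_1-F_2\|_\infty$.*

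**Proof** Put $v_i=F_i-\Pi F_i$. By optimality, $\Pi F_i=1$ where $\mathcal Av_i>0$, and $\Pi F_i=-1$ where $\mathcal Av_i<0$.

Suppose that $v_1-v_2$ has a positive maximum at $x$. By (14), $\mathcal Av_1(x)>\mathcal Av_2(x)$. So $\mathcal Av_1(x)>0$ or $\mathcal Av_2(x)<0$. In both cases $\Pi F_1(x)\ge\Pi F_2(x)$, whence $(v_1-v_2)(x)\le(F_1-F_2)(x)$. By symmetry $\|v_1-v_2\|_\infty\le\|F_1-F_2\|_\infty$, and the lemma follows. ∎

**Lemma 17** *For $P\in\mathcal Q_{q,s}$ there is a $\{-1,1\}$-valued $f_0\in\mathcal H_K$ with*
$$P_X(f_0\ne f^*)\le C2^{-2sJ},\qquad\|f_0\|_K^2\lesssim\sum_{j=0}^J2^{j(d-2s)-(j\vee k)d/2}.$$

**Proof** Let $m=2+2s$. The Littlewood–Paley pieces of $g$ satisfy $\|g_i\|_m^m\le\|g_i\|_2^2\|g_i\|_\infty^{m-2}\le C2^{-2is}$. The Poincaré and Bernstein inequalities give
$$\|g_i-E_jg_i\|_{L^m(\mathcal X)}\le C\min(1,2^{i-j})2^{-2is/m}.$$
Since $2s/m<1$, summing over $i$ yields $\|g-E_jg\|^m_{L^m(\mathcal X)}\le C2^{-2sj}$.

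Start from $h_0=\operatorname{sign}E_0g$. Obtain $h_j$ from $h_{j-1}$ by changing the sign on those cubes of level $j$ where $h_{j-1}E_jg<-j/(2J)$. Then $h_jE_jg\ge-j/(2J)$ for all $j$. A change at level $j$ forces $|E_jg-E_{j-1}g|>1/(2J)$. So there are at most $CJ^m2^{j(d-2s)}$ changes at that level.

Put $f_0=h_J$. Where $g=-f_0$ we have $|g-E_Jg|\ge1/2$, which gives the first bound. For the second, the functions $2^{(j\vee k)d/4}\mathbb 1_Q$, with $Q$ of level $j=j(Q)$, form a feature map of $K$. Hence
$$\Big\|\sum_Qc_Q\mathbb 1_Q\Big\|_K^2\le\sum_Qc_Q^2\,2^{-(j(Q)\vee k)d/2}.$$
Apply this to $f_0$, written as $h_0$ plus one term $\pm2\cdot\mathbb 1_Q$ for each change. ∎

**Proposition 18** *For some $k$ depending only on $n,d,q,s$, the SVM with kernel $K^{(k)}$ and $\alpha=n^{-1/2}\log^3n$ satisfies $\mathbb ER(\hat f,f^*)\lesssim n^{-\gamma^*}$ on $\mathcal Q_{q,s}$.*

**Proof** Define signed measures by $\mu(V)=P(Y\mathbb 1_V)$ and $\mu_n(V)=P_n(Y\mathbb 1_V)$. Write $K\mu=\int K(\cdot,y)\,d\mu(y)$. Clipping does not increase conditional variances, so by (14) it does not increase $\|\cdot\|_K$. Thus $|\hat f|\le1$. The hinge loss is affine on $[-1,1]$, so $\hat f=\Pi(K\mu_n/(2\alpha))$.

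*Step 1: blocks.* We go through the dyadic cubes $Q$ from level $k$ to level $0$. At level $k$ put $V_Q=Q$. At coarser levels, let $V_Q$ be the union of the remainders $U_{Q'}$ of the children of $Q$. If $P_X(V_Q)\ge2^{-kd}$, declare $V_Q$ a block and put $U_Q=\emptyset$. Otherwise put $U_Q=V_Q$. At levels $j>k$ put $U_Q=Q$.

Each cube $Q$ of level $j$ is then the disjoint union of $U_Q$ and of some blocks. The set $U_Q$ lies in a single block or meets none, and $P_X(U_Q)\le C2^{-(j\vee k)d}$.

*Step 2: comparison.* There are at most $4n$ blocks and remainders, and they are not random. By Bernstein's inequality, with probability at least $1-1/n$, each such set $V$ satisfies
$$|(\mu_n-\mu)(V)|\le C\log n\,\big(\sqrt{P_X(V)/n}+1/n\big).$$
We work on this event. Let $\zeta=(\mu_n-\mu)(V)/P_X(V)$ on each block $V$, and $\zeta=0$ elsewhere. Then
$$|\zeta|\le t:=C\log n\,\sqrt{2^{kd}/n}.$$
The measure $\mu'=\mu+\zeta P_X$ gives each block the same mass as $\mu_n$. For $U_Q$ inside a block $V$, we have $P_X(U_Q)/\sqrt{P_X(V)}\le\sqrt{P_X(U_Q)}$. Therefore
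$$|(\mu_n-\mu')(Q)|=|(\mu_n-\mu')(U_Q)|\le Cn^{-1/2}2^{-(j\vee k)d/2}\log n .$$
Summing over levels gives $\|K(\mu_n-\mu')\|_\infty\le Cn^{-1/2}\log^2n\le\alpha/2$.

Let $f'=\Pi(K\mu'/(2\alpha))$. Lemma 16 gives $\|\hat f-f'\|_\infty\le1/2$. So $u_{f'}\ge1/2$ wherever $\hat f$ errs, and $R(\hat f,f^*)\le2P(\lambda u_{f'})$.

*Step 3: the risk of $f'$.* This function minimizes $\alpha\|f\|_K^2-\int f\,d\mu'$ over $\{|f|\le1\}$. Comparing it with the function $f_0$ of Lemma 17 gives
$$P\big((\lambda-t)u_{f'}\big)\le\alpha\|f_0\|_K^2+2(1+t)P_X(f_0\ne f^*).$$
Also $\lambda u_{f'}\le2(\lambda-t)u_{f'}+4t\,\mathbb 1\{\lambda<2t\}$. Hence
$$\mathbb ER(\hat f,f^*)\lesssim n^{-1/2}\max_{j\le J}2^{j(d-2s)-(j\vee k)d/2}+n^{-2s/d}+tP_X(\lambda<2t).$$

If $s\le d/4$, take $k=0$. The maximum is attained at $j=J$, and all three terms are $\lesssim n^{-2s/d}$.

If $s>d/4$, the maximum is attained at $j=k$. Put $\varepsilon=n^{-\gamma^*}$, so that $n\varepsilon^{2-2\theta}=\varepsilon^{-d\theta/(2s)}\in[1,n]$. Take the largest $k$ with $2^{kd}\le\max(1,n\varepsilon^{2-2\theta}/\log^3n)$. The first term is then $\lesssim\varepsilon^{1-\theta}\varepsilon^\theta=\varepsilon$, and the second is at most $\varepsilon$. For $q<\infty$, the third is $\lesssim t^{q+1}\lesssim\varepsilon$. For $q=\infty$ it vanishes for large $n$, because $t\to0$. ∎

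**Proof (of Theorem 9)** Condition on the first subsample. Let $P_{n_2}$ and $D$ refer to the remaining $n_2=n-n_1$ observations. The entropy of the weights is at most $\log|\mathcal G|$, so
$$P_{n_2}(Zu_{\tilde f})\le\min_{f\in\mathcal G}P_{n_2}(Zu_f)+\frac{\log|\mathcal G|}{n_2}.$$
By linearity, $D(u_{\tilde f})\le\max_{f\in\mathcal G}D(u_f)$. Moreover $P(Zu_f)=2R(f,f^*)$ for $f\in\mathcal G$. Lemma 12 and a union bound now give
$$\mathbb ER(\tilde f,f^*)\le4\min_{f\in\mathcal G}\mathbb ER(f,f^*)+C\Big(\frac{1+\log|\mathcal G|}n\Big)^b.$$
Both families have $O(\log n)$ members, and we have $\gamma<b$ and $\gamma^*\le b$. The result follows from Theorem 4 for $\mathcal G_1$ and from Proposition 18 for $\mathcal G_2$. ∎

### 5.5 Proof of Theorem 10

We use Assouad's hypercube, as in Audibert and Tsybakov (2007). Define $\varepsilon$ by $n\varepsilon^{2-2\theta+d\theta/(2s)}=1$. Put
$$t=\tfrac12\varepsilon^{1-\theta},\qquad m=\lceil\varepsilon^{\theta(1-d/(2s))}\rceil.$$
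Let $h$ be the power of two in $(\varepsilon^{\theta/(2s)}/8,\ \varepsilon^{\theta/(2s)}/4]$. Since $m(2h)^d\le\varepsilon^\theta\le1$, the cube $[0,1/2)^d$ contains $m$ disjoint grid cubes of side $h$.

In the $i$-th of them, spread mass $h^d$ uniformly on the concentric cube of side $h/2$, with $2\eta-1=\sigma_it$ and $\sigma_i=\pm1$. Spread the remaining mass uniformly on $\mathcal X_+$, with label $1$. We have $mh^d\le\varepsilon^\theta\le Ch^{2s}$. So (2) holds for $c_0\ge2$, and the regularity criterion of Section 5.3 applies. All these laws belong to $\mathcal Q_{q,s}$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is at most $4nh^dt^2\le1/4$. Their total variation distance is then at most $1/2$. Averaging over $\sigma$, every classifier has expected excess risk at least
$$mh^dt/4\ge c\varepsilon=c\,n^{-2s(q+1)/(dq+4s)}.$$
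Since $\mathcal Q_{\infty,s}\subset\mathcal Q_{q,s}$, the same construction with $\theta=1$ also gives the lower bound $cn^{-2s/d}$. ∎
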